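# Outlier Removal by Counting Signed Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dunagan and Vempala proved that any distribution on $n$-dimensional $b$-bit integer points can be freed of $\beta$-outliers, for $\beta=O(\frac n\epsilon(b+\log\frac n\epsilon))$, by discarding probability at most $\epsilon$. We give a one-page proof. It rests on an injection, a second moment computation and Jensen's inequality, and it uses no determinants, ellipsoids or subspaces. The proof yields the slightly better bound $\beta=O(\frac n\epsilon(b+\log n))$. We show that this is the correct order for all $n\ge2$, $b\ge1$ and $\epsilon\le\frac12$.

## 1 Introduction

A data point stands out when some linear measurement is much larger on it than on a typical point. Following Blum, Frieze, Kannan and Vempala [BFKV 98], call $x$ a *$\beta$-outlier* for a distribution $\mu$ on $\mathbb R^n$ if there is a vector $w$ with

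$$(w^Tx)^2>\beta\,\mathbf E_{y\sim\mu}[(w^Ty)^2].$$

How much of a distribution must be given up to be rid of such points? The obvious remedy is to delete them. But deletions can lower the averages on the right and expose new outliers, and the process might cascade through most of the data. Dunagan and Vempala [DV 04] showed that for integer data the cascade stops early. We prove their theorem in the following form. Throughout, $n$ and $b$ are positive integers and logarithms are to base 2.

**Theorem 1 (Outlier Removal)** *Let $\mu$ be a probability distribution on the integer points $\{-2^b,\dots,2^b\}^n$, let $0<\epsilon<1$, and put*

$$\beta=\frac{192\,n}{\epsilon}\,\bigl(b+\lceil\log n\rceil\bigr).$$

*Then some set $S$ satisfies*

*(i) $\mu(S)\ge1-\epsilon$;*

*(ii) $\max_{x\in S}(w^Tx)^2\le\beta\,\mathbf E[(w^Tx)^2\mid x\in S]$ for every $w\in\mathbb R^n$.*

This contains the main theorem of [DV 04], where the support lies in $\{1,\dots,2^b\}^n$ and $\beta=O(\frac n\epsilon(b+\log\frac n\epsilon))$. That theorem had improved the bound $O(n^7b/\epsilon)$ of [BFKV 98].

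The proof in [DV 04] follows the volume of an ellipsoid as points are deleted. Most of the effort arises because probabilities can be tiny and the dimension of the data can drop. To cope with this, Dunagan and Vempala pass to an "$\alpha$-core" of the distribution, bound its determinant by decomposing it into bases, and splice together the stages of different dimension.

Our proof needs none of these steps. Every deleted point comes with a direction in which it dwarfs, on average, the points deleted after it. If much probability were deleted, we could sample $k$ deleted points, add them with random signs, and read most of the signs back from the sum, one after another. But the sum is an integer vector of about $n(b+\log k)$ bits, so it cannot reveal that many signs once $k$ is a large multiple of $n(b+\log n)$.

The closest earlier argument we know comes from work on linear sketches. Gribelyuk, Lin, Woodruff, Yu and Zhou [GLWYZ 24, Lemma 3.3] repeatedly delete "significant" columns of an integer matrix. They bound the number of deletions by showing that a random signed sum of columns, which has few bits, carries mutual information about the coefficient of each deleted column. The principle of charging deletions to the bits of a signed sum is thus already in their paper. Earlier, Woodruff and Yasuda [WY 22, Theorem 1.5] used pseudodeterminants to bound the sum of the online leverage scores of an integer matrix, refining [CMP 16]. Up to constants, our Lemma 1 can be deduced from their theorem.

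In our setting, either of these results gives $\beta=O(\frac n\epsilon\log m)$ for the uniform distribution on $m$ points whose coordinates are polynomial in $m$. Theorem 1 must allow arbitrary probabilities on as many as $2^{nb}$ or more points. We add two things. A sampling step removes both the probabilities and the size of the support from the problem, and a direct injection replaces the estimates of mutual information or pseudodeterminants. The devices behind the injection are classical. Counting the possible values of a sum is the standard lower bound for coin weighing [ER 63], while successive decoding and recording the decoder's errors are familiar from information theory [CT 06].

Section 2 recalls the deletion algorithm, and section 3 proves Theorem 1. Section 4, which is not needed for that proof, shows that the value of $\beta$ is optimal up to a constant factor.

## 2 The Algorithm for Outlier Removal

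We use the procedure of [BFKV 98, DV 04], deleting one point at a time.

**Algorithm 1 (Deletion of Single Points):**

1. Let $S$ be the support of $\mu$.
2. While there are $x\in S$ and $w\in\mathbb R^n$ with
$$(w^Tx)^2>\beta\sum_{y\in S}\mu(y)(w^Ty)^2,\tag{1}$$
delete $x$ from $S$.

The support is finite, so the algorithm stops. Let $x_1,\dots,x_r$ be the deleted points, in order of deletion, and let $w_t$ be the vector used to delete $x_t$. By (1) we have $w_t^Tx_t\neq0$, so we may rescale $w_t$ to make this product 1. The points $x_t,\dots,x_r$ were all in $S$ when $x_t$ was chosen. Hence, for every $t$,

$$w_t^Tx_t=1\qquad\text{and}\qquad\sum_{s\ge t}\mu(x_s)(w_t^Tx_s)^2<\frac1\beta.\tag{2}$$

We will bound the deleted probability using (2) alone.

The two algorithms of [DV 04, section 2] find points satisfying (1) by a linear change of coordinates and delete them in batches. A deletion never increases the right side of (1), so a batch can also be deleted point by point. Our analysis therefore covers both of those algorithms, and is constructive in the same sense as theirs.

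## 3 Outlier Removal over Integer Support

In this section we fix

$$L=b+\lceil\log n\rceil,\qquad k=16nL,$$

so that the parameter in Theorem 1 is $\beta=12k/\epsilon$. The lemma below says that $k$ bounded integer vectors cannot each dwarf all the later ones.

**Lemma 1 (Signed Sums)** *Let $y_1,\dots,y_k\in\{-2^b,\dots,2^b\}^n$, with repetitions allowed, and let $v_1,\dots,v_k\in\mathbb R^n$ satisfy $v_i^Ty_i=1$ for all $i$. Then*

$$Q:=\sum_{i<j}(v_i^Ty_j)^2\ \ge\ \frac k{12}.$$

**Proof:** For $\sigma\in\{-1,1\}^k$ define

$$z(\sigma)=\sum_{j}\sigma_jy_j,\qquad g_i(\sigma)=\operatorname{sgn}\Bigl(v_i^T\sum_{j\ge i}\sigma_jy_j\Bigr),\qquad F(\sigma)=\{i:g_i(\sigma)\ne\sigma_i\},$$

where $\operatorname{sgn}0=1$. Think of $g_i$ as a guess for $\sigma_i$, and of $F$ as the set of wrong guesses.

*Wrong guesses are controlled by $Q$.* We have $g_i=\operatorname{sgn}(\sigma_i+N_i)$, where $N_i=\sum_{j>i}\sigma_j\,v_i^Ty_j$. So $i\in F$ forces $N_i^2\ge1$. For uniformly random $\sigma$, this gives

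$$\mathbf E|F|\le\sum_i\mathbf E[N_i^2]=Q.$$

*The map $\sigma\mapsto(z(\sigma),F(\sigma))$ is injective.* Suppose that $\sigma\neq\sigma'$ and $z(\sigma)=z(\sigma')$, and let $i$ be the first index at which $\sigma$ and $\sigma'$ differ. Cancelling the first $i-1$ terms of the two sums shows that $g_i(\sigma)=g_i(\sigma')$. This common guess is wrong for exactly one of $\sigma_i$ and $\sigma'_i$, so $F(\sigma)\ne F(\sigma')$.

*The sum $z$ takes at most $2^{k/2}$ values.* Each of its $n$ coordinates is an integer of absolute value at most $k2^b$. The number of such integers is at most

$$4k2^b=2^6\cdot L\cdot n2^b\le2^{6+2L}\le2^{8L}=2^{k/(2n)}.$$

We combine these three facts, using Jensen's inequality in the first step:

$$4^{-Q}\ \le\ \mathbf E\bigl[4^{-|F|}\bigr]\ \le\ 2^{-k}\cdot2^{k/2}\sum_{A\subseteq\{1,\dots,k\}}4^{-|A|}\ =\ 2^{k/2}\Bigl(\frac58\Bigr)^k\ \le\ 2^{-k/6}.$$

The last step holds because $(5/8)^3<1/4$. Thus $Q\ge k/12$. ■

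To prove the theorem, we apply the lemma to a random sample of the deleted points.

**Proof of Theorem 1:** Run Algorithm 1, and let $p=\sum_t\mu(x_t)$ be the deleted probability. For (i) we must show that $p\le\epsilon$, and we may assume $p>0$. Draw indices $t_1,\dots,t_k$ independently, each equal to $t$ with probability $\mu(x_t)/p$, and let

$$X=\sum_{i\ne j}\mathbf 1[t_j\ge t_i]\,(w_{t_i}^Tx_{t_j})^2,$$

where the sum is over ordered pairs. Conditioning on $t_i$ and using (2), we see that each term has expectation less than $1/(p\beta)$.

On the other hand, $X\ge k/12$ for every outcome. Indeed, reordering the draws does not change $X$, so we may take $t_1\le\dots\le t_k$. The terms with $i<j$ then add up to at least $k/12$, by Lemma 1 with $y_i=x_{t_i}$ and $v_i=w_{t_i}$. Therefore

$$\frac k{12}\le\mathbf E[X]\le\frac{k^2}{p\beta},\qquad\text{and so}\qquad p\le\frac{12k}\beta=\epsilon.$$

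This proves (i). When the algorithm stops, (1) fails for every $x\in S$ and every $w$. The sum in (1) equals $\mu(S)\,\mathbf E[(w^Ty)^2\mid y\in S]$, and $\mu(S)\le1$, so (ii) follows. ■

The hypothesis on the support entered the estimate only when we counted the values of $z$. Some such hypothesis is needed in Lemma 1. In one dimension, $y_j=4^{k-j}$ and $v_j=1/y_j$ give $Q<k/15$, but these points have up to about $2k$ bits.

## 4 A Matching Lower Bound

Dunagan and Vempala proved the lower bound $\beta=\Omega(\frac n\epsilon(b-\log\frac1\epsilon))$. It matches Theorem 1 when $b\ge2\log\frac n\epsilon$. We now close the gap for smaller $b$. We keep their idea of spreading probability $2\epsilon$ over geometric progressions. In place of their coordinate axes we use Lindström's coin weighing construction [L 65] (see also [B 09]), which leaves room for longer progressions.

**Theorem 2 (Optimality)** *Let $n\ge2$, $b\ge1$ and $0<\epsilon\le\frac12$. There is a distribution $\mu$ on $\{1,\dots,2^b\}^n$ such that every $S$ with $\mu(S)\ge1-\epsilon$ admits a vector $w$ with*

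$$\max_{x\in S}(w^Tx)^2>\frac{n(b+\log n)}{64\,\epsilon}\,\mathbf E[(w^Tx)^2\mid x\in S].$$

**Proof:** Let $d=\lfloor\log n\rfloor\ge1$, and label $2^d$ of the coordinates by the subsets $U$ of $\{1,\dots,d\}$. For each nonempty $A\subseteq\{1,\dots,d\}$, let $w_A$ have entry $(-1)^{|U|}$ at every $U\subseteq A$ and entry 0 elsewhere.

For each integer $a$ with $0\le a\le|A|+b-2$, choose a function $f_{A,a}$ from the subsets of $A$ to $\{0,\dots,2^{b-1}\}$ that vanishes on sets of odd size and whose values sum to $2^a$. This is possible because $A$ has $2^{|A|-1}$ subsets of even size. Let $x_{A,a}\in\{1,\dots,2^b\}^n$ have entry $1+f_{A,a}(U\cap A)$ at each $U$, and entry 1 at the unlabelled coordinates. Writing $u$ for the all-ones vector, we have

$$w_A^Tu=0,\qquad w_A^Tx_{A,a}=2^a,\qquad w_A^Tx_{A',a'}=0\quad\text{if }A\not\subseteq A'.\tag{3}$$

The first two identities follow from the definitions. For the third, fix an element of $A\setminus A'$. Adding it to or removing it from a set $U\subseteq A$ reverses the sign $(-1)^{|U|}$ and preserves $U\cap A'$, so the terms cancel in pairs.

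By (3), the points $x_{A,a}$ are distinct from each other and from $u$. Their number is

$$K=\sum_{A\ne\emptyset}(|A|+b-1)\ \ge\ 2^{d-1}(d+b-1)\ \ge\ \frac n4\cdot\frac{b+\log n}3.$$

Give each of them probability $2\epsilon/K$, and give $u$ probability $1-2\epsilon$.

If $\mu(S)\ge1-\epsilon$, then $S$ contains some $x_{A,a}$. Choose one with $|A|$ as large as possible and, for this $A$, with $a$ as large as possible. By (3), the only support points in $S$ that are not orthogonal to $w_A$ have the form $x_{A,c}$ with $c\le a$. Since $\mu(S)\ge\frac12$,

$$\mathbf E[(w_A^Tx)^2\mid x\in S]\ \le\ \frac{4\epsilon}K\sum_{c=0}^a4^c\ <\ \frac{16\epsilon}{3K}\,4^a\ \le\ \frac{64\,\epsilon}{n(b+\log n)}\,(w_A^Tx_{A,a})^2.$$

Thus $w=w_A$ has the required property. ■
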